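# Optimal Robustness of Data-Independent Fingerprints with Independent Bits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A digital fingerprint should survive distortions and should consist of independent unbiased bits. This paper determines how far these requirements are compatible when the orientation of the data, and hence their Karhunen-Loève basis, is unknown. We consider unit-norm data in $\mathbb R^N$ and all keyed maps to $L\le N$ bits, linear or not. Independence is measured by the Shannon entropy given the key. Robustness is measured by the correlation between the fingerprints of two inputs with a fixed cosine. For every source, we express the best total correlation, up to logarithmic factors and an additive constant, through the entropies of its quantizers. Signs of random polynomials attain this value. For sub-Gaussian sources that are not asymptotically white, including Gauss-Markov sources, we find the exact limit. It is the largest Gaussian noise stability of a Boolean function of Hermite rank one for $L=o(\sqrt N)$, of rank two from there up to $L=o(N)$, and of rank three at small linear lengths. For the class of all sources with a given min-entropy rate, we find the exact decay exponent of the robustness for cosines above an explicit threshold.**

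## I. Introduction

Content identification systems replace each image by a short binary string and compare these strings in the Hamming metric. Two properties make such a fingerprint useful. A distorted image should keep most of its bits. The bits should also have full joint entropy, since the usual estimates of false matches treat them as fair coin tosses.

For Gaussian data with a known covariance, the signs of the Karhunen-Loève transform (KLT) coefficients are exactly independent [1]. However, the KLT must be fitted to the data, and its fixed approximations rely on a model such as stationarity. Random projections (RP) need neither, and their signs preserve angles [2]. Farhadzadeh *et al.* [3] therefore studied the RP as a substitute for the KLT. They proved that the projections of a Gauss-Markov source are nearly uncorrelated in pairs, and inferred that the bits are independent. Pairwise estimates do not control the joint entropy of a long fingerprint, and they do not show whether another map could do better. Related work treats identification with correlated bits [4] and the Gaussian approximation of projected data [5].

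Each requirement has its own theory. Universal hashing gives independent bits but no robustness [6]. Fuzzy extractors restore robustness by storing helper data [7], and their limits involve the probability of small balls [8]. Spectral lower bounds for locality-sensitive hashing [9] do not involve the joint entropy of the bits on a given source. The closest work we know concerns bit strings: Viola [10] showed that extractors are sensitive to noise, and Bogdanov and Guo [11] determined, up to constant factors, how sparse an extractor can be. Both treat worst-case sources of a given min-entropy. Non-monotone quantization of projections [12] and random polynomial features [13] are known constructions, and we use the latter.

The goal of this paper is to find the best robustness among *all* fingerprints that have independent bits and do not know the orientation of the source. For unit-norm data and $L\le N$, we obtain three results.

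1. For an arbitrary source and a fixed distortion level, Proposition 1 gives the optimum up to logarithmic factors and an additive constant. It is a leftover hash lemma for robust fingerprints, together with a converse.
2. For sub-Gaussian non-white sources and lengths up to a small multiple of $N$, Proposition 2 gives the exact limit. It has three regimes, separated at $L\asymp\sqrt N$ and $L\asymp N$. Signs of projections are optimal in the first regime, and the other two require nonlinear maps.
3. For the class of sources with a bounded density exponent, Proposition 3 gives the exact exponent of the trade-off between entropy and robustness, for cosines above a threshold. It is a Euclidean counterpart of [11] with a sharp constant.

Section II contains the formulation and the proofs. Section III evaluates the results for the Gauss-Markov model, and Section IV concludes the paper.

**Notations:** $\mathbb S$ is the unit sphere of $\mathbb R^N$, $N\ge3$, and $\sigma$ is its uniform probability measure. A *cap of level $s$* is a set $\{x\in\mathbb S:\langle x,u\rangle\ge s\}$ with $u\in\mathbb S$. The entropy $H$ and the relative entropy $D$ are in nats. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We set $\operatorname{sign}(0)=1$. Positive constants $c,C$ may change from line to line.

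## II. Statistical Analysis

A *source* is a probability measure $\mu$ on $\mathbb S$. A *scheme* of length $L$ is a measurable map $(K,x)\mapsto f_K(x)\in\{\pm1\}^L$, where the random key $K$ is independent of the data $X\sim\mu$. Its *entropy deficit* is

$$\Delta(f,\mu)=L\ln2-H(f_K(X)\mid K),\qquad \bar\Delta=\sup_{O}\Delta(f,O\mu),\tag{1}$$

where $O$ ranges over orthogonal matrices. A scheme with small $\bar\Delta$ may thus be tailored to everything about the source except its orientation. By Pinsker's inequality, a vanishing deficit makes the fingerprint asymptotically uniform in total variation, even for an observer who holds the key.

The *robustness* at cosine $\rho$ is

$$S_f(\rho)=\inf_{x,y\in\mathbb S:\ \langle x,y\rangle=\rho}\ \frac1L\,E\langle f_K(x),f_K(y)\rangle .\tag{2}$$

The bit error rate is $(1-S_f(\rho))/2$, and we call $LS_f(\rho)$ the *total correlation*. Our converses remain valid if the supremum in (1) and the infimum in (2) are replaced by rotation-invariant averages. For sequences $\mu_N$, $L_N$, we write $S^*(\rho)$ for the supremum of $\limsup_N S_{f_N}(\rho)$ over all sequences of schemes with $\bar\Delta\to0$.

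A scheme has *order $k$* if its bits use i.i.d. parts of the key and each bit satisfies

$$E[f_{K,i}(x)f_{K,i}(y)]=\psi(\langle x,y\rangle),\qquad|\psi(q)|\le|q|^k .$$

We use two examples.

- The *polynomial fingerprint* of degree $k$ has bits $\operatorname{sign}\langle T_i,x^{\otimes k}\rangle$, with independent standard Gaussian tensors $T_i$. Here $\psi(q)=\frac2\pi\arcsin q^k$.
- Let $g:\mathbb R^d\to\{\pm1\}$ have *Hermite rank at least $k$*, that is, let it be orthogonal in Gaussian space to all polynomials of degree less than $k$. Take the bits $g(G_ix)$, with independent standard Gaussian $d\times N$ matrices $G_i$. Then $\psi(q)$ is the noise stability $\operatorname{Stab}_q(g)=E[g(Z)g(Z')]$, where $Z,Z'$ are $q$-correlated standard Gaussian vectors. The Hermite expansion gives $|\psi(q)|\le|q|^k$.

For $0<\rho<1$, let $\Lambda_k(\rho)$ be the supremum of $\operatorname{Stab}_\rho(g)$ over all $d$ and all such $g$. Then

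$$\Lambda_1(\rho)=\tfrac2\pi\arcsin\rho,\qquad \tfrac2\pi\arcsin\rho^k\le\Lambda_k(\rho)\le\rho^k .\tag{3}$$

The equality is Borell's theorem [14]. For the lower bound, take $g(z)=\operatorname{sign}\sum_{a\le m}\prod_{j\le k}z_{aj}$ and let $m\to\infty$. This function is odd in each of $k$ disjoint groups of variables, so its rank is at least $k$, and the central limit theorem gives its limiting stability.

### A. Basic Bounds

Expand each bit of $f_K$ in spherical harmonics. Let $W_l$ be the squared $L^2(\sigma)$ norm of the components of degree $l$, summed over the bits and averaged over the key. Then $\sum_lW_l=L$. We write $W_{\le k}$ and $W_{<k}$ for partial sums.

Let $P_l$ be the Gegenbauer polynomials of $\mathbb S$, with $P_l(1)=1$. We use three classical facts [15]. First, $P_l(\langle x,y\rangle)=\langle\Phi_l(x),\Phi_l(y)\rangle$ for a map $\Phi_l$ into unit vectors. Second, for a Haar matrix $O$,

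$$E\langle f_K(Ox),f_K(Oy)\rangle=\sum_lW_lP_l(\langle x,y\rangle).\tag{4}$$

Third, if $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{N-1}$, then

$$P_l(t)=E\big(t+i\sqrt{1-t^2}\,\xi\big)^l .\tag{5}$$

Expanding (5) and using $E\xi^{2m}\le(2m-1)!!/(N-1)^m$ gives

$$|P_l(t)/t^l-1|\le \exp\Big(\frac{l^2}{2(N-1)t^2}\Big)-1 .$$

Hence

$$\tfrac12t^l\le P_l(t)\le\tfrac32t^l\qquad\text{for }\ 2l/\sqrt N\le t\le1 .\tag{6}$$

Splitting (5) according to whether $\xi^2\le1/2$ gives, for $|t|\le1$,

$$|P_l(t)|\le e^{-l(1-t^2)/4}+\frac2{N-1}.\tag{7}$$

Let $2\le L\le N$ and $l_0=\lceil4\ln L/(1-\rho^2)\rceil$. For $N$ large enough in terms of $\rho$, we have $l_0\le\rho\sqrt N/8$. Then (4), (6) and (7) yield

$$LS_f(\rho)\le\tfrac32\sum_{l\le l_0}W_l\rho^l+4 .\tag{8}$$

Robustness therefore requires weight at low degrees. The first lemma shows that this weight costs entropy.

**Lemma 1** (*Entropy cost of low degrees*). Let $J$ be a finite-valued function of $X$. Let $m_j=\Pr\{J=j\}$, and let $\nu_j$ be the law of $X$ given $J=j$. Then

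$$\bar\Delta+H(J)\ge\frac12\sum_jm_j\sum_lW_l\,p_l(\nu_j),\tag{9}$$

where, for every $u\in\mathbb S$,

$$p_l(\nu):=\iint P_l(\langle x,x'\rangle)\,d\nu\,d\nu\ \ge\Big(\int P_l(\langle x,u\rangle)\,d\nu\Big)^2 .$$

*Proof:* Let $O$ be Haar and independent of $(K,X)$, and let $B=f_K(OX)$. Then

$$\bar\Delta+H(J)\overset{(a)}{\ge}L\ln2-H(B\mid K,O,J)\overset{(b)}{\ge}\tfrac12E\big|E[B\mid K,O,J]\big|^2 ,$$

where (a) follows from $H(B|K,O)\le H(J)+H(B|K,O,J)$, and (b) from subadditivity of entropy and Pinsker's inequality for each bit. By (4), the last expression is the right side of (9). Finally, $p_l(\nu)=|\int\Phi_l\,d\nu|^2\ge\langle\int\Phi_l\,d\nu,\Phi_l(u)\rangle^2$. ■

Let $\Sigma=E[XX^T]$, and measure the non-whiteness of the source by

$$\tau=\frac1N\|N\Sigma-I\|_F^2=N\|\Sigma\|_F^2-1 .$$

Since $P_2(t)=(Nt^2-1)/(N-1)$, a constant $J$ gives

$$W_0+\frac{\tau}{N-1}W_2\le2\bar\Delta .\tag{10}$$

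The next lemma is the collision argument of [6].

**Lemma 2** (*Collision bound*). Let $X,X'$ be independent with law $\nu$. Every scheme of order $k$ satisfies

$$\Delta(f,\nu)\le\ln E\exp\big(L|\langle X,X'\rangle|^k\big).\tag{11}$$

*Proof:* Shannon entropy dominates collision entropy. Jensen's inequality over the key then gives

$$\Delta\le\ln\big(2^L\Pr\{f_K(X)=f_K(X')\}\big)=\ln E\big(1+\psi(\langle X,X'\rangle)\big)^L,$$

and $1+\psi(q)\le e^{|q|^k}$. ■

**Lemma 3** (*Robustness without low degrees*). Fix $k\ge1$ and $0<\rho<1$. As $N\to\infty$, uniformly over all schemes,

$$S_f(\rho)\le\Lambda_k(\rho)+C_k\,(W_{<k}/L)^{1/4}+o(1).$$

*Proof:* Fix a key and a bit, and extend this bit to a function $g$ on $\mathbb R^N$ that is constant on rays. Let $V$ be the space of polynomials of degree less than $k$. Let $\epsilon$ be the squared Gaussian norm of the projection of $g$ on $V$.

Averaging $p\in V$ over the Gaussian radius gives a polynomial of degree less than $k$ on $\mathbb S$. This operation preserves the inner product with $g$ and does not increase the norm. Hence $\epsilon$ is at most the spherical weight of the bit below degree $k$.

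By hypercontractivity, $\|p\|_2\le C_k\|p\|_1$ on $V$, in every dimension [16]. If $\|p\|_1>2$, then $\|g-p\|_1>1$. Otherwise,

$$\|g-p\|_1\ge\langle g,g-p\rangle\ge1-2C_k\sqrt\epsilon .$$

By the Hahn-Banach theorem, there is $h\perp V$ with $|h|\le1$ and $\langle g,h\rangle\ge1-2C_k\sqrt\epsilon$. Only finitely many integrals of $h$ are involved, so Lyapunov's convexity theorem [17] lets us take $h$ with values $\pm1$. Then $\|g-h\|_2^2\le4C_k\sqrt\epsilon$, and

$$\operatorname{Stab}_\rho(g)\le\operatorname{Stab}_\rho(h)+2\|g-h\|_2\le\Lambda_k(\rho)+4\sqrt{C_k}\,\epsilon^{1/4}.$$

It remains to compare the two noise models. The cosine $\hat\rho$ of a $\rho$-correlated Gaussian pair tends to $\rho$ in probability. By (4), the average of $\operatorname{Stab}_\rho(g)$ over bits and keys is $L^{-1}\sum_lW_l\,EP_l(\hat\rho)$. By (5), $\sup_l|P_l(t)-\rho^l|\to0$ as $N\to\infty$ and $t\to\rho$. So this average equals $L^{-1}\sum_lW_lP_l(\rho)+o(1)$, which is at least $S_f(\rho)-o(1)$. Concavity of $\epsilon^{1/4}$ finishes the proof. ■

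### B. Arbitrary Data Analysis

A *quantizer* is a measurable map $Q:\mathbb S\to\mathbb S$ with finite range. For an integer $k\ge0$, define the *degree-$k$ entropy* of the source by

$$\mathcal H_k(\mu)=\inf_Q\frac{1+H(Q(X))}{E\langle X,Q(X)\rangle^{2k}} .\tag{12}$$

It is finite, at least one, nondecreasing in $k$, and invariant under rotations. It is small when a cheap description of $X$ predicts its direction well.

A quantizer describes $X$ through caps, whereas (11) involves two independent samples. Conditioning on one sample would bound the probability of cosine $q$ by the mass of a cap of level $q$. The next lemma reaches a level close to $\sqrt q$, which avoids a factor of two in the degree. Its use of several samples at once comes from dependent random choice [18].

**Lemma 4** (*From caps to pairs*). Let $\beta(s)$ be the supremum of the $\nu$-masses of caps of level $s$. Let $0<q\le1$, and let $t>1/q$ be an integer. For independent $X,X'\sim\nu$,

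$$\Pr\{|\langle X,X'\rangle|\ge q\}\le2\big((t+1)\beta(s)\big)^{1/t},\qquad s=\sqrt q-\frac1{t\sqrt q}.$$

*Proof:* Let $Y$ be $X'$ or $-X'$, and let $p=\Pr\{\langle X,Y\rangle\ge q\}$. Take independent copies $Y_1,\dots,Y_t$ of $Y$, independent of $X$, and let $V$ be their sum. By Jensen's inequality,

$$p^t\le\Pr\{\langle X,Y_a\rangle\ge q\ \text{for all }a\}\le\Pr\{\langle X,V\rangle\ge tq\}.$$

If $\langle X,V\rangle\ge tq$ and $|V|\le t\sqrt q$, then $X$ lies in the cap of level $\sqrt q$ around $V/|V|$. This has probability at most $\beta(s)$.

If $|V|>t\sqrt q$, then some $a$ satisfies $\langle Y_a,V\rangle\ge|V|^2/t>1$. Put $V_a=V-Y_a$. Then $0<|V_a|\le|V|$, and

$$\Big\langle Y_a,\frac{V_a}{|V_a|}\Big\rangle\ge\frac{|V|}t-\frac1{|V|}\ge s .$$

Since $Y_a$ is independent of $V_a$, this has probability at most $\beta(s)$ for each $a$. Thus $p^t\le(t+1)\beta(s)$. Adding the two choices of sign gives the claim. ■

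**Proposition 1** (*Optimal robustness for every source*). Let $\mu$ be any source, let $k\ge1$ be an integer, and let $0<\delta\le1$.

(i) Every scheme of order $k+1$ and length $L\le\delta\mathcal H_k/(240k)$ has $\bar\Delta\le\delta$.

(ii) If $L\le N$ and $k\le\sqrt N/8$, then every scheme satisfies $W_{\le k}\le16(3+\bar\Delta)\mathcal H_k$.

(iii) Let $0<\rho<1$ and $2\le L\le N$, and put

$$\mathcal M=\max_{k\ge1}\ \rho^k\min\{L,\mathcal H_k(\mu)\}.\tag{13}$$

Every scheme of length $L$ satisfies

$$LS_f(\rho)\le C_\rho(1+\bar\Delta)\,\mathcal M\ln L .\tag{14}$$

Some polynomial fingerprint of length $L'\le L$, possibly empty, has $\bar\Delta\le\delta$ and

$$L'S_f(\rho)\ge\frac{c_\rho\,\delta\mathcal M}{\ln L}-1 .\tag{15}$$

The constants depend only on $\rho$.

*Proof:* (i) Put $\lambda=\mathcal H_k/2$. We partition the sphere in stages $n=\lfloor\lambda\rfloor,\dots,2,1$. At stage $n$, as long as some cap of level $(n/\lambda)^{1/2k}$ contains remaining mass at least $e^{-n}$, we remove its remaining part as a cell $A$ and set $n_A=n$. Each stage stops after finitely many steps. What is left at the end forms a cell with $n_A=0$.

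Let $m_A$ be the mass of a cell and $\nu_A$ the conditional law on it. Cells of zero mass are ignored. Put $\bar n=\sum_Am_An_A$.

Let $Q$ send each removed cell to the center of its cap, and the last cell to any fixed point. Then $\lambda E\langle X,Q(X)\rangle^{2k}\ge\bar n$. Removed cells have $\ln(1/m_A)\le n_A$, so $H(Q(X))\le\bar n+1/e$. Definition (12) gives $2\bar n\le1+\bar n+1/e$. Consequently, the numbers $R_A=1+\max\{n_A,\ln(1/m_A)\}$ satisfy

$$\sum_Am_AR_A\le1+\bar n+1/e<3 .\tag{16}$$

We claim that every cap of level $s\in(0,1]$ has $\nu_A$-mass at most $\exp(R_A-\lambda s^{2k})$. Put $n=\lfloor\lambda s^{2k}\rfloor$. If $n\le n_A$, the bound exceeds one. If $n>n_A$, the cell $A$ was still present when stage $n$ ended. The cap then has $\nu_A$-mass at most $e^{-n}/m_A$, which proves the claim.

Apply Lemma 4 to $\nu_A$ with $t=\lceil2k/q\rceil\le3k/q$. Then $s^{2k}\ge q^k(1-\frac1{2k})^{2k}\ge q^k/4$, so

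$$\Pr\{|\langle X,X'\rangle|\ge q\}\le4\exp\Big(R_A-\frac{\lambda q^{k+1}}{12k}\Big).$$

Integrating this tail gives

$$E\exp\Big(\frac{\lambda|\langle X,X'\rangle|^{k+1}}{24k}\Big)\le5e^{R_A}.$$

Put $\theta=24kL/\lambda\le\delta/5$. Then

$$\Delta(f,\mu)\overset{(a)}{\le}\sum_Am_A\Delta(f,\nu_A)\overset{(b)}{\le}\theta\sum_Am_A(R_A+\ln5)\overset{(c)}{\le}\delta ,$$

where (a) is convexity of relative entropy, (b) follows from Lemma 2 and concavity of $y\mapsto y^\theta$, and (c) follows from (16). The same argument applies to every rotation of $\mu$.

(ii) We may assume $W_{\le k}>0$. Put $\lambda=W_{\le k}/16\le N/16$ and $s_0=2k/\sqrt N\le1/4$. Then

$$\lambda s_0^{2k}\le\frac{k^2}4\,16^{1-k}\le1 .\tag{17}$$

Fix a quantizer $Q$, and let $n=\lfloor\lambda\langle X,Q(X)\rangle^{2k}\rfloor$. Apply Lemma 1 to

$$J=\big(Q(X),\ \operatorname{sign}\langle X,Q(X)\rangle,\ n\big).$$

A cell with $n\ge1$ lies in a cap of level $s=(n/\lambda)^{1/2k}$, and $s\ge s_0$ by (17). By (6), its conditional law has $p_l\ge s^{2k}/4$ for every $l\le k$. Hence $\sum_lW_lp_l\ge4n$, and (9) gives

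$$2En\le\bar\Delta+H(Q(X))+\ln2+H(n).$$

Comparison with the geometric law $(1-e^{-1})e^{-n}$ gives $H(n)\le En+\frac12$. Therefore

$$\lambda E\langle X,Q(X)\rangle^{2k}\le En+1\le(3+\bar\Delta)\big(1+H(Q(X))\big).$$

Taking the infimum over $Q$ proves (ii).

(iii) We have $\mathcal M\ge\rho$, so (14) is trivial when $N$ is bounded in terms of $\rho$. For larger $N$, part (ii) and $W_l\le L$ give $W_l\rho^l\le16(3+\bar\Delta)\mathcal M$ for $1\le l\le l_0$. Also $W_0\le2\bar\Delta$ by (10). Substitution into (8) proves (14).

For (15), let $k$ attain the maximum in (13). Since $\rho^kL\ge\rho$, we have $k\le1+\ln L/\ln(1/\rho)$. Take the polynomial fingerprint of degree $k+1$ and length

$$L'=\big\lfloor\delta\min\{L,\mathcal H_k\}/(240k)\big\rfloor .$$

Its deficit is at most $\delta$ by (i), and its robustness is at least $\frac2\pi\rho^{k+1}$. ■

When a bounded degree suffices, the logarithmic factors disappear.

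**Corollary 1** (*Bounded degree*). Fix $k\ge1$ and $0<\rho<1$. For any sequence of sources with $L\le N$, $\mathcal H_{k-1}=o(L)$ and $L=o(\mathcal H_k)$,

$$\Lambda_{k+1}(\rho)\le S^*(\rho)\le\Lambda_k(\rho).$$

*Proof:* For the lower bound, apply Proposition 1(i) to the bits $g(G_ix)$ with $g$ of rank at least $k+1$. For the upper bound, Proposition 1(ii), or (10) when $k=1$, gives $W_{<k}=o(L)$. Lemma 3 then applies. ■

### C. Correlated Data Analysis

We now find the exact limit for sources with light-tailed projections. Assume that, for fixed constants $\kappa$ and $\tau_0>0$,

$$\sup_{u\in\mathbb S}E\exp\big(N\langle X,u\rangle^2/\kappa\big)\le2,\qquad\tau\ge\tau_0 .\tag{18}$$

The second condition says that the source is not asymptotically white.

**Proposition 2** (*Three regimes of robustness*). Let a sequence of sources satisfy (18), and let $0<\rho<1$. Then

$$S^*(\rho)=\begin{cases}\Lambda_1(\rho),&L=o(\sqrt N),\\[2pt]\Lambda_2(\rho),&\liminf L/\sqrt N>0\ \text{ and }\ L=o(N),\\[2pt]\Lambda_3(\rho),&\liminf L/N>0\ \text{ and }\ L\le N/(2\kappa).\end{cases}$$

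In each regime, the optimum is approached by schemes that do not depend on the source.

*Proof:* Number the regimes $k=1,2,3$.

We begin with the direct part. Let $q=\langle X,X'\rangle$ for independent samples. By (18), $Ee^{Nq^2/\kappa}\le2$. Hence $L|q|^k\to0$ in probability in regime $k$. Moreover,

$$2L|q|^k\le Nq^2/\kappa+o(1),$$

where for $k=1$ we use $2L|q|\le Nq^2/\kappa+\kappa L^2/N$. Thus $e^{L|q|^k}$ is bounded in $L^2$, and its mean tends to one. By Lemma 2, every scheme of order $k$ has $\bar\Delta\to0$. The bits $g(G_ix)$ give $S^*\ge\Lambda_k$.

For the converse, Lemma 3 reduces the task to showing that $\bar\Delta\to0$ forces $W_{<k}=o(L)$. By (10), $W_0=o(1)$ and $W_2=o(N)$. It therefore suffices to prove

$$W_1\le12+C\sqrt{\kappa N\bar\Delta/\tau}+L\bar\Delta .\tag{19}$$

The weight $W_1$ need not bias any single bit, so we test the bits with a quadratic form.

Fix the key. Let $w$ be its weight at degree one, and let $\Delta_K$ be its deficit averaged over a Haar matrix $O$. Then $Ew=W_1$ and $E\Delta_K\le\bar\Delta$. If $\Delta_K>1$, then $w\le L\Delta_K$. Assume from now on that $\Delta_K\le1$.

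Put $\Theta=OX$, which has law $\sigma$, and $B=f_K(\Theta)$. Let $U$ be uniform on $\{\pm1\}^L$. By convexity, $D(B\|U)\le1$. We use the entropy inequality

$$E\phi(B)\le D(B\|U)+\ln Ee^{\phi(U)}.\tag{20}$$

For a unit vector $z$ we have $Ee^{\langle U,z\rangle^2/4}\le\sqrt2$, so (20) gives $\|E[BB^T]\|\le6$.

Define the matrix $A=\sqrt N\,E[\Theta B^T]$ and the vector $v=AB$. The functions $\sqrt N\Theta_a$ form an orthonormal basis of the harmonics of degree one. Hence

$$\|A\|_F^2=w,\qquad\|A\|^2\le6,\qquad E|v|^2\le6w,\qquad\sqrt N\,E\langle v,\Theta\rangle=w .\tag{21}$$

Let $M=O(N\Sigma-I)O^T$. This matrix is traceless, $\|M\|_F^2=N\tau$, and $\|M\|\le\kappa$ by (18). By rotation invariance, $E[M|\Theta]$ is a combination of $\Theta\Theta^T$ and $I$. Its trace is zero and $E[\Theta^TM\Theta]=\tau$, so

$$E[M\mid\Theta]=\frac\tau{N-1}\,(N\Theta\Theta^T-I).$$

Put $F=A^TMA$. Since $v$ is a function of $\Theta$, (21) gives

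$$E[B^TFB]=E[v^TMv]\ge\frac\tau{N-1}\,(w^2-6w).\tag{22}$$

The orthogonal group acts irreducibly on the traceless symmetric matrices, which form a space of dimension $(N-1)(N+2)/2$. Thus $M$ has mean zero and scalar covariance on this space. It follows that $E(a^TMb)^2\le2\tau|a|^2|b|^2/(N-1)$ for all vectors $a,b$. Summing over pairs of columns of $A$, we obtain

$$E\operatorname{tr}F=0,\qquad E\|F\|_F^2\le\frac{2\tau w^2}{N-1},\qquad\|F\|\le6\kappa .\tag{23}$$

The Hanson-Wright estimate [19] states that, for a fixed symmetric $F$ and universal constants $c,C$,

$$\ln E\exp\big(\gamma(U^TFU-\operatorname{tr}F)\big)\le C\gamma^2\|F\|_F^2\qquad\text{if }|\gamma|\,\|F\|\le c .$$

Apply (20) conditionally on $O$, with $\phi(b)=\gamma(b^TFb-\operatorname{tr}F)$ and $\gamma=c'/\kappa$. Averaging over $O$ and using (22) and (23) gives

$$\Delta_K\ge\frac\tau{N-1}\big[\gamma(w^2-6w)-2C\gamma^2w^2\big].$$

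Note that (18) forces $\kappa\ge1$. For a small universal $c'$ and $w\ge12$, the right side is at least $c''\tau w^2/(\kappa N)$. Thus every key satisfies

$$w\le12+C\sqrt{\kappa N\Delta_K/\tau}+L\Delta_K .$$

Averaging over the key proves (19). ■

**Remark 1.** The steps are real. By (3), $\Lambda_1>\Lambda_2>\Lambda_3$ whenever $\rho\le2/\pi$. Also, (18) implies $\mathcal H_1\ge N/\kappa$: apply Jensen's inequality on each cell of a quantizer. So both ends of the interval in Corollary 1 occur for $k=1$, and the shift from $k$ to $k+1$ in Proposition 1(i) cannot be removed.

### D. High-Entropy Data

Fix $0<q_*<1$. Let $\mathcal E_N$ be the class of all sources with

$$d\mu/d\sigma\le(1-q_*)^{-N/2}.$$

This is a min-entropy constraint, in which $1-q_*$ plays the role of an entropy power. We allow a deficit $\Delta_0\ge1$, which may grow with $N$.

**Proposition 3** (*Entropy-robustness trade-off*). Let $L\le N$ and $T=L/\Delta_0\to\infty$. Put $k_*=\ln T/\ln(1/q_*)$.

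(i) For every fixed $\eta>0$, the polynomial fingerprint of degree $\lceil(1+\eta)k_*\rceil$ has deficit $o(\Delta_0)$, uniformly on $\mathcal E_N$.

(ii) Among all schemes with deficit at most $\Delta_0$ on $\mathcal E_N$, the best robustness at a fixed $\rho\in(q_*,1)$ is

$$T^{-\ln\rho/\ln q_*+o(1)} .\tag{24}$$

(iii) Among the same schemes, for large $N$, the best bit error rate at an angle $\theta\in(0,\pi/2]$ is within universal constant factors of $\min\{1,\theta\sqrt{k_*}\}$.

*Proof:* For fixed $s\in(0,1)$, a cap of level $s$ has $\sigma$-measure $(1-s^2)^{N/2}e^{o(N)}$. Hence caps of a fixed level $s>\sqrt{q_*}$ have exponentially small mass, uniformly on $\mathcal E_N$.

(i) Let $k=\lceil(1+\eta)k_*\rceil$, and let $q=\langle X,X'\rangle$. Choose $q_2$ with $q_*<q_2<q_*^{1/(1+\eta)}$, so that $Lq_2^k=o(\Delta_0)$. Lemma 4, with a large fixed $t$, gives $\Pr\{|q|\ge q_2\}\le e^{-cN}$. Conditioning on $X'$, we can also fix $q_3\in(q_2,1)$ with $\Pr\{|q|\ge q_3\}\le e^{-2N}$. Since $k\to\infty$,

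$$Ee^{L|q|^k}\le e^{Lq_2^k}+e^{Nq_3^k-cN}+e^{-N}=e^{Lq_2^k}+o(1).$$

Lemma 2 proves (i).

(ii) Part (i) and $S_f(\rho)\ge\frac2\pi\rho^k$ give the direct part, since $\eta$ is arbitrary.

For the converse, fix $q_1\in(0,q_*)$, and let $\mu$ be uniform on a cap of level $\sqrt{q_1}$. For large $N$, this source and all its rotations belong to $\mathcal E_N$. A constant quantizer gives $\mathcal H_l(\mu)\le q_1^{-l}$. By Proposition 1(ii) and (10),

$$W_{\le l}/L\le\min\{1,\ 64\,q_1^{-l}/T\}\qquad\text{for }0\le l\le\sqrt N/8 .\tag{25}$$

Insert (25) into (8) and split the sum at $l=\ln T/\ln(1/q_1)$. Both parts are geometric series, because $q_1<\rho<1$. This gives $S_f(\rho)\le C\,T^{-\ln\rho/\ln q_1}$, where $C$ depends on $\rho$ and $q_1$. Letting $q_1\uparrow q_*$ proves (24).

(iii) Along a great circle, the curve $x^{\otimes k}$ has speed $\sqrt k$. The polynomial fingerprint therefore has bit error rate at most $\theta\sqrt k/\pi$. Part (i) with $\eta=1$ gives the upper bound.

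For the lower bound, take $k=\lfloor k_*/2\rfloor$ and $q_1$ close to $q_*$. Then (25) gives $W_{\le k}=o(L)$. Let $e(\phi)$ be the bit error rate averaged over uniformly random pairs at angle $\phi$, and put $\phi_0=\pi/\sqrt k$. By (4) and (7), for $\phi_0\le\phi\le\pi/2$,

$$e(\phi)\ge\tfrac12(1-e^{-1})-o(1)\ge\tfrac14 .$$

For $\theta<\phi_0$, put $m=\lceil\phi_0/\theta\rceil$, so that $\phi_0\le m\theta\le2\phi_0\le\pi/2$ for large $N$. Dividing a great-circle arc into $m$ equal parts gives $e(m\theta)\le m\,e(\theta)$, as in [20]. Hence $e(\theta)\ge\theta\sqrt k/(8\pi)$. ■

**Remark 2.** A deficit $o(L)$ on all of $\mathcal E_N$ already rules out a fixed positive robustness at any cosine $\rho\in(q_*,1)$. For a bounded deficit, the bit error rate at small angles exceeds the value $\theta/\pi$ of the RP by a factor of order $\sqrt{\ln L}$, and no scheme avoids this loss.

## III. Results for the Gauss-Markov Model

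In this Section we specialize the analysis to the image model of [3]. Let $Z\sim\mathcal N(0,\Gamma)$ with $\Gamma_{ij}=r^{|i-j|}$ for a fixed $0<r<1$, and let $X=Z/|Z|$. Put $\chi=\big(\frac{1+r}{1-r}\big)^2$.

**Corollary 2** (*Gauss-Markov data*). Proposition 2 applies to this source with $\kappa=4\chi$. Moreover, there is an integer $k=k(r)$ such that every scheme of order $k$ has $\bar\Delta\to0$ for all lengths $L\le N$.

*Proof:* The eigenvalues of $\Gamma$ lie in $[\chi^{-1/2},\chi^{1/2}]$. Write $X=\Gamma^{1/2}\Theta/|\Gamma^{1/2}\Theta|$ with $\Theta\sim\sigma$. For each $u\in\mathbb S$ there is a unit vector $u'$ with $\langle X,u\rangle^2\le\chi\langle\Theta,u'\rangle^2$. Since $Ee^{N\Theta_1^2/4}\le\sqrt2$, the first condition in (18) holds.

Next, $\|\Gamma-I\|_F^2/N\to b:=2r^2/(1-r^2)$ and $\operatorname{tr}(\Gamma-I)=0$. The law of large numbers and bounded convergence give

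$$\frac1N\operatorname{tr}\big[(N\Sigma-I)(\Gamma-I)\big]=E\,\frac{Z^T(\Gamma-I)Z}{|Z|^2}\to b .$$

The Cauchy-Schwarz inequality yields $\liminf\tau\ge b$, which is the second condition for large $N$.

Finally, $X$ has density $(\det\Gamma)^{-1/2}(x^T\Gamma^{-1}x)^{-N/2}\le\chi^{N/2}$ with respect to $\sigma$. So there is a fixed $q_3<1$ with $\Pr\{|q|\ge q_3\}\le e^{-2N}$, where $q=\langle X,X'\rangle$. This event contributes at most $e^{-N}$ to $Ee^{L|q|^k}$. Choose $k\ge3$ with $q_3^{k-2}\le1/(2\kappa)$. On the complementary event, $L|q|^k\le Nq^2/(2\kappa)$, and the uniform integrability argument of Proposition 2 applies. ■

The table evaluates (3) at $\rho=1/2$. Its entries are proved limits and bounds, and no simulation is involved.

| Length | Optimal robustness $S^*(1/2)$ |
|---|---|
| $L=o(\sqrt N)$ | $1/3$ |
| $c\sqrt N\le L=o(N)$ | between $0.160$ and $0.250$ |
| $cN\le L\le N/(8\chi)$ | between $0.079$ and $0.125$ |

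**Remark 3.** Every fingerprint $\operatorname{sign}(\mathbf wx)$ with nonzero rows has $W_1/L\to2/\pi$. By (19), its worst-orientation deficit cannot vanish once $L\ge c\sqrt N$, whatever the distribution of $\mathbf w$. The independence inferred in [3, Remark 1] thus cannot hold jointly, for all orientations, at such lengths.

There is an inexpensive repair. The product of $k$ signs of independent Gaussian projections is a bit of order $k$, with $\psi(q)=(\frac2\pi\arcsin q)^k$. For Gauss-Markov data, products of two signs give asymptotically uniform fingerprints of any length $o(N)$. Products of three signs reach the length $N/(8\chi)$.

## IV. Conclusions

We studied the robustness of fingerprints with independent bits, for unit-norm data of unknown orientation and lengths $L\le N$. For an arbitrary source, the optimum at a fixed cosine is determined, up to logarithmic factors and an additive constant, by the entropies $\mathcal H_k$. For sub-Gaussian non-white data and lengths up to a small multiple of $N$, the limit is exactly $\Lambda_1$, $\Lambda_2$ or $\Lambda_3$, according to the length. For min-entropy classes, we obtained the sharp exponent of the trade-off for cosines above $q_*$.

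The results have several limits. Our converses concern the Shannon entropy deficit, and we do not claim them for total variation alone. They do not apply to a transform that is designed for a known basis. The constructions use Gaussian keys, and the source may not depend on the key. Finally, $\Lambda_2$ and $\Lambda_3$ are identified as extremal noise stabilities and bounded in (3), but we have not found them in closed form.
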